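# The Regular Equilibria That Can Be Made Global Attractors of the Brown–von Neumann Equation for Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1950 Brown and von Neumann solved zero-sum games by a differential equation in which each pure strategy gains weight in proportion to its excess over the average payoff. This BN equation makes sense in every finite game, and its singularities are the Nash equilibria. Simonsen Leal (1986), working with squared excesses, showed that it approaches an equilibrium in every 2×2 bimatrix game. He also reported a simulation in which it fails in the 3×3 game of Shapley (1964). Convergence has since been proved for special classes of games (Hofbauer 2000, Hofbauer and Sandholm 2009), and robust failures have been found (Berger and Hofbauer 2006, Viossat 2008).

We ask which equilibria of a bimatrix game the equation can be made to find. Call a game *equivalent* to the given one if it is obtained by listing some mixed strategies as additional pure strategies (Kohlberg and Mertens 1986). This operation has no effect on continuous time fictitious play, but it changes the BN equation. We prove that for a regular equilibrium the following are equivalent:

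- it has index +1, and it is not a mixed equilibrium on whose support the players have, up to rescaling, identical interests;
- it is asymptotically stable for the BN equation of some equivalent game;
- after inferior replies are added, it is asymptotically stable and attracts *every* solution of the BN equation of some equivalent game.

For almost every bimatrix game the first condition just says that the index is +1, and at least one equilibrium satisfies it.

In Shapley's game no inferior replies are needed: it is equivalent to a game in which every BN solution converges. We also give a spectral criterion that applies to games as they stand. It yields open sets of games in which an open set of solutions converges to an equilibrium with arbitrarily large support. By contrast, continuous time fictitious play in general cannot converge cyclically to an equilibrium where both players use more than two strategies (Krishna and Sjöström 1998).

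The closest earlier work stems from two proposals of Hofbauer (2003). The first is that a regular equilibrium of index +1 can be made *unique* by adding inferior replies. This was proved by von Schemde and von Stengel (2008) for two players and by Govindan, Laraki and Pahl (2023) in general. The second is that, generically, such an equilibrium of a two-player game is *locally stable* for some payoff-improving dynamics. Du (2026) proved this for symmetric games, with a vector field designed for the purpose. Here the equilibrium becomes unique and globally stable at once, under a fixed classical equation.

The necessity of index +1 is known (Demichelis and Ritzberger 2003), and the obstruction from identical interests was noticed by Hofbauer. Our use of leading minors and widely separated speeds follows Fisher and Fuller (1958).

We use Brown and von Neumann's own equation, with unsquared excesses. The enlarged games are built from the equilibrium, so the results do not give an algorithm for finding it.

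## 2. The BN Differential System for Equivalent Games

Let the payoffs be $x\cdot Ay$ and $x\cdot By$, and write $[z]_+=\max(z,0)$. In an equivalent game player $i$ has a finite list of mixed strategies, with repetitions allowed, that includes all his pure strategies. Let $\nu_i$ be the counting measure of the list. If $z_\sigma$ is the probability of the entry $\sigma$ and $x=\sum z_\sigma\sigma$, the BN equation is
$$\dot z_\sigma=[(\sigma-x)\cdot Ay]_+-H_1z_\sigma,\qquad H_1=\int[(\sigma-x)\cdot Ay]_+\,d\nu_1(\sigma),$$
and similarly for player 2. The induced strategies therefore obey
$$\dot x=\int[(\sigma-x)\cdot Ay]_+(\sigma-x)\,d\nu_1(\sigma),\qquad \dot y=\int[x\cdot B(\sigma-y)]_+(\sigma-y)\,d\nu_2(\sigma).\tag{1}$$
Convergence and stability always refer to $(x,y)$.

We consider (1) for any pair $\nu=(\nu_1,\nu_2)$ of finitely supported measures with positive rational weights. A common factor only changes the unit of time. Thus $\nu$ comes from an equivalent game as soon as it charges every pure strategy.

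The *hulls* $\Sigma_1,\Sigma_2$ of $\nu$ are the convex hulls of the atoms of $\nu_1,\nu_2$. The velocity $\dot x$ is $H_1$ times a vector leading from $x$ to a point of $\Sigma_1$. Hence any product of compact convex sets containing the hulls is forward invariant. Moreover,
$$\dot x\cdot Ay=\int[(\sigma-x)\cdot Ay]_+^2\,d\nu_1(\sigma).\tag{2}$$
So $(x,y)$ is a singularity exactly when no player has a better reply in his hull.

Fix an equilibrium $(p,q)$ with supports $S,T$. Let $V\subset\mathbb R^S$ and $W\subset\mathbb R^T$ consist of the vectors with coordinate sum zero. On $V\times W$ put $a(v,w)=v\cdot Aw$ and $b(v,w)=v\cdot Bw$.

We assume that $(p,q)$ is *regular*. This means that strategies outside the supports are strictly inferior replies, that $V$ and $W$ have the same dimension $d$, and that $a$ and $b$ are nondegenerate. The *index* is the sign of $(-1)^d\det a\det b$, and it is +1 when $d=0$. The equilibrium is of *partnership type* if $d\ge1$ and $b$ is a positive multiple of $a$.

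An *extension* is a larger bimatrix game whose new strategies are strictly inferior replies to $(p,q)$. It has the same forms $a,b$. We shall compare three properties.

**(a)** The index of $(p,q)$ is +1, and $(p,q)$ is not of partnership type.

**(b)** In some equivalent game, $(p,q)$ is asymptotically stable.

**(c)** In some game equivalent to an extension, $(p,q)$ is asymptotically stable and every solution converges to it.

By the *face* we mean the strategies supported in $S$ and $T$. Near $(p,q)$, atoms off the face have negative excess, so the face is locally invariant. Write its points as $(p+\xi,q+\eta)$ and its atoms as $p+v$ and $q+w$. On the face (1) becomes
$$\dot\xi=\int[a(v-\xi,\eta)]_+(v-\xi)\,d\nu_1,\qquad \dot\eta=\int[b(\xi,w-\eta)]_+(w-\eta)\,d\nu_2.\tag{3}$$
We put $r=|(\xi,\eta)|$. The letters $c,C$ denote positive constants that may change from line to line.

Each of (b) and (c) implies (a). To see this, let $d\ge 1$ and regard $a,b$ as matrices. The scalar product of the field (3) with $(a\eta,b^{\top}\xi)$ is
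$$\int[a(v,\eta)]_+^2\,d\nu_1+\int[b(\xi,w)]_+^2\,d\nu_2+O(r^3).$$
This is positive for small $r>0$, since the atoms surround the origin. The two fields therefore have the same degree, which is the index. An asymptotically stable singularity in even dimension has degree +1 (Krasnosel'skii and Zabreiko 1984).

In the partnership case, (2) shows that $a(\xi,\eta)$ never decreases. It is positive at points arbitrarily near the origin, so asymptotic stability fails.

From here to the end of the construction we assume (a). The argument of the first lemma is taken from Sourour (1986).

**Lemma 1:** There are flags $V_1\subset\dots\subset V_d=V$ and $W_1\subset\dots\subset W_d=W$, with $\dim V_k=\dim W_k=k$, such that $(-1)^k\det a\det b>0$ on each $V_k\times W_k$.

**Proof:** Take bases in which $a$ is the identity. Changes of bases that preserve $a$ act on $D=-b$ by similarity. We know that $\det D>0$ and that $D$ is not a negative scalar. We show by induction that such a matrix is similar to one with positive leading principal minors.

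This is clear for a scalar. Otherwise choose a basis in which $e_1$ is not an eigenvector and $e_2=De_1-e_1$. Then
$$D=\begin{pmatrix}1&f\\ e&Z\end{pmatrix},\qquad e\neq0.$$
The Schur complement $Z-ef$ has positive determinant. If it has size at least 2 and equals $\lambda I$, choose a nonzero row $u$ with $ue=0$. Conjugating $D$ by $\left(\begin{smallmatrix}1&u\\0&I\end{smallmatrix}\right)$ keeps the first column and turns the complement into $\lambda(I+eu)$, which is not scalar. Now apply the induction hypothesis to the complement. QED

**Lemma 2:** Suppose a Lipschitz field $F$ has an asymptotically stable singularity that attracts all of a compact forward invariant set containing it. For each neighbourhood $U$ of the singularity there is $\varepsilon>0$ such that every path in this set with $|\dot z-F(z)|\le\varepsilon$ eventually stays in $U$.

**Proof:** The attraction is uniform, so some time $T_0$ carries the whole set into a closed ball interior to $U$. Apply Gronwall's inequality on each interval of length $T_0$. QED

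The next lemma is the main step. It treats the game as a tower of 2×2 games of the matching pennies type, each much smaller and slower than the previous one.

**Lemma 3:** Given flags as in Lemma 1, there are bases $(v_k)$ and $(w_k)$ adapted to them, as short as we please, and positive rationals $n_k$ with the following property. Give weight $n_k$ to each of $\pm v_k$ and $\pm w_k$, and let $K\subset V$, $L\subset W$ be the convex hulls of these atoms. Then for system (3):

1. Every solution in $K\times L$ converges to 0.
2. Near 0 there is a $C^1$ function $E$ with $cr^2\le E\le Cr^2$, $|\nabla E|\le Cr$ and $\dot E\le-cr^3$.
3. The field is $(P\eta,Q\xi)+O(r^2)$, where $P\eta=\sum n_ka(v_k,\eta)v_k$ and $Q\xi=\sum n_kb(\xi,w_k)w_k$. The linear part has eigenvalues $\pm i\omega_k$ with $\omega_k>0$ and $\omega_k\ge3\omega_{k+1}$.

**Proof:** The form of the linear part follows from $[z]_+-[-z]_+=z$. Suppose $\nu,K,L,E,P,Q$ have been constructed on $V_k\times W_k$. When $k=0$ they are absent, as are the variables $X,Y$ below.

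Choose nonzero $v^*\in V_{k+1}$ and $w^*\in W_{k+1}$ with $b(v^*,W_k)=0$ and $a(V_k,w^*)=0$. Both forms become block triangular, so $a(v^*,w^*)\,b(v^*,w^*)<0$. Normalize so that
$$\alpha=a(v^*,w^*)>0,\qquad \beta=-b(v^*,w^*)>0,\qquad \alpha\beta=1.$$
Multiply the old weights by an integer $N$. Add the atoms $\pm\delta v^*$ and $\pm\delta w^*$, each with weight $\delta^{-2}$. We take $\delta$ rational and small, and then $N$ large. The constants $c,C$ are independent of both until these choices are fixed, and $o(1)$ tends to zero as $N\to\infty$ with $\delta$ fixed.

Write $\xi=X+sv^*$ and $\eta=Y+tw^*$, with $X\in V_k$ and $Y\in W_k$. In the new hulls we have $X\in K$, $Y\in L$ and $|s|,|t|\le\delta$. We display the formulas for player 1, since those for player 2 are symmetric.

Put $\pi=a(v^*,\eta)=\alpha t+a(v^*,Y)$. The excesses of an old atom $v$ and of the two new atoms are
$$e_v=a(v-X,Y)-s\pi,\qquad e_\pm=(\pm\delta-s)\pi-a(X,Y).$$
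With $h=\int[e_v]_+d\nu_1$ and $g=\delta^{-2}\sum_\pm[e_\pm]_+$, the equations are
$$\dot X=N\int[e_v]_+(v-X)\,d\nu_1-gX,\qquad \dot s=\delta^{-2}\sum_\pm[e_\pm]_+(\pm\delta-s)-Nhs.\tag{4}$$
Notice that $g/N=o(1)(|t|+|Y|)$.

After rescaling time by $N$, the pair $(X,Y)$ obeys the old system with an error $O(\delta)+o(1)$. By Lemma 2, the quantity $\Phi=|X|+|Y|$ eventually stays below any prescribed $\rho>0$, provided $\delta$ is small and $N$ is large. Fix $\rho$ so that on $\Phi\le\rho$ the estimates on $E$ hold and $(X,Y)\in\frac12(K\times L)$. In this region, for small $\delta$,
$$h\ge c|Y|-C|st|.\tag{5}$$

Put $Z=s^2(|t|+|Y|)+t^2(|s|+|X|)$. By Young's inequality, for every $\varepsilon>0$,
$$\Phi\,(|st|+|s||Y|+|t||X|)\le\varepsilon\Phi^3+C_\varepsilon Z.\tag{6}$$
The error in the equation for $\dot X/N$ is at most $C(|st|+|s||Y|)+o(1)|X|(|t|+|Y|)$. Since $|\nabla E|\le C\Phi$, inequality (6) gives, for $E=E(X,Y)$,
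$$\dot E/N\le-c\Phi^3+CZ.\tag{7}$$

Next we separate the slow rotation from the fast ones. Since $P,Q$ are invertible, for large $N$ there are linear forms $\ell,\ell'$ of norm at most $C/N$ that solve
$$N\ell(PY)-\alpha\ell'(Y)=a(v^*,Y),\qquad N\ell'(QX)+\beta\ell(X)=b(X,w^*).$$
Put $\tilde s=s-\ell(X)$ and $\tilde t=t-\ell'(Y)$, so that $\pi-N\ell(PY)=\alpha\tilde t$. The integral in (4) equals
$$PY-hX+O(|X||Y|+|s\pi|).$$
The sum in (4), with its factor $\delta^{-2}$, equals
$$\pi\Big(1-\frac{s\operatorname{sgn}\pi}{\delta}\Big)^2+O(\delta^{-1}|X||Y|)=\pi-\frac{\kappa|\pi|s}{\delta}+O(\delta^{-1}|X||Y|),$$
where $1\le\kappa\le3$. Consequently
$$\dot{\tilde s}=\alpha\tilde t-Nh\tilde s-\frac{\kappa|\pi|s}{\delta}+O(\delta^{-1}|X||Y|+|s\pi|)+o(1)|X|(|t|+|Y|).$$

Multiply by $\tilde s$, bound $Nh$ below by $\delta^{-7/4}h$, and use (5). Then replace $\tilde s$ by $s$ in every term on the right except $\alpha\tilde s\tilde t$. This costs $o(1)|X|(|s|+|X|)(|t|+|Y|)$, which is $o(1)(\Phi^3+Z)$ by (6). We obtain
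$$\begin{aligned}\tilde s\dot{\tilde s}-\alpha\tilde s\tilde t\le{}&-c\delta^{-7/4}s^2|Y|+C\delta^{-3/4}s^2|t|-\delta^{-1}s^2(\alpha|t|-C|Y|)\\&+C\delta^{-1}|s||X||Y|+Cs^2(|t|+|Y|)+o(1)(\Phi^3+Z).\end{aligned}$$
Also $\delta^{-1}|s||X||Y|\le\delta^{-5/3}s^2|Y|+\delta^{-1/3}\Phi^3$. The symmetric estimate holds for $\tilde t\dot{\tilde t}+\beta\tilde s\tilde t$. Hence $J=(\beta\tilde s^2+\alpha\tilde t^2)/2$ satisfies
$$\dot J\le-c\delta^{-1}Z+C\delta^{-1/3}\Phi^3.$$
Together with (7), this shows that $E'=J+\delta^{-1/2}E/N$ satisfies
$$\dot E'\le-c(\Phi^3+Z).\tag{8}$$

Fix such $\delta$ and $N$. On any ω-limit set, (8) forces $X=Y=0$ and $st=0$. On that set $\dot s=\alpha t$ when $s=0$, and $\dot t=-\beta s$ when $t=0$. By invariance the ω-limit set is the origin. This proves 1.

Let $\tilde Z=|\tilde s\tilde t|(|\tilde s|+|\tilde t|)$. By (6) we have $\tilde Z\le C(\Phi^3+Z)$, so $\dot E'\le-c_1(\Phi^3+\tilde Z)$ for some $c_1>0$. The mean of $\tilde Z$ along the rotation $(\dot{\tilde s},\dot{\tilde t})=(\alpha\tilde t,-\beta\tilde s)$ is $c_2J^{3/2}$, with $c_2>0$. Integrating in the angle gives a $C^1$ function $\psi(\tilde s,\tilde t)$, homogeneous of degree 3, whose derivative along the rotation is $\tilde Z-c_2J^{3/2}$. The derivative of $E'+c_1\psi$ along (3) is then at most $-c_1(\Phi^3+c_2J^{3/2})+O(r^4)$. This proves 2.

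The new frequencies are $N$ times the old ones, together with 1. This proves 3. QED

We call these measures the *core*, and we take them so short that their atoms are mixed strategies. If $d=0$, the core consists of unit masses at $p$ and $q$, that is, at $v=w=0$.

Call $\nu$ *admissible* if it dominates the core and its system (3) satisfies two conditions. The field must be a positive multiple of $(P\eta,Q\xi)$ up to $O(r^2)$, and we must have $\dot E\le-cr^3$ near 0.

**Lemma 4:** Let $\nu$ be admissible, and let finitely many mixed strategies of each player be given. There are a pair $\nu'$ that charges them, with all its other atoms in $p+K$ and $q+L$, and a neighbourhood $U$ of $(p,q)$, such that the following holds. For all small rational $\varepsilon\ge0$, the pair $\nu+\varepsilon\nu'$ is admissible, and for its system (1) the point $(p,q)$ is asymptotically stable and attracts $U$.

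**Proof:** Give weight 1 to each prescribed strategy. For each one of the form $p+v$ in the face, also give weight $j^2$ to $p-v/j$, with $j$ a large integer. Together the two atoms contribute $a(v,\eta)v+O(r^2)$ to $\dot\xi$.

For large $\lambda$ the tensor $\lambda\sum n_kv_k\otimes v_k-\sum v\otimes v$ is positive definite. It is therefore a sum of terms $n\,u\otimes u$ with $n$ a positive integer and $u\in K$. Add the atoms $p\pm u$ with weight $n$. Do the same for player 2, with the same $\lambda$.

The field (3) of $\nu'$ is now a positive multiple of that of $\nu$, up to $O(r^2)$. Since $|\nabla E|\le Cr$, the pair $\nu+\varepsilon\nu'$ is admissible for small $\varepsilon$. The constants are uniform in $\varepsilon$, here and below.

It remains to leave the face. Define linear maps $\xi(x)\in V$ and $\eta(y)\in W$ by
$$b(\xi,w)=x\cdot Bw\quad(w\in W),\qquad a(v,\eta)=v\cdot Ay\quad(v\in V).$$
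On the face they equal $x-p$ and $y-q$. Let $m_1,m_2$ be the probabilities outside $S,T$, and put $m=m_1+m_2$. With $e_i$ the pure strategies, we have
$$p+\xi-x=\sum_{i\notin S}x_i\,(p+\xi(e_i)-e_i).\tag{9}$$
By regularity, $\theta_1=(p+\xi-x)\cdot Ay$ lies between $cm_1$ and $Cm_1$ for $y$ near $q$. The excess of the atom $p+v$ is $\theta_1+a(v-\xi,\eta)$. Thus near $(p,q)$ the pair $(\xi,\eta)$ obeys (3) with an error $O(m)$, and
$$\dot E\le-cr^3+Cmr,\qquad \dot m_1\le-cm_1(m_1+|\eta|),\qquad \dot m_2\le-cm_2(m_2+|\xi|).$$

The functions $\chi_1=-\eta\cdot Q\xi/r$ and $\chi_2=-\xi\cdot P\eta/r$, extended by 0 at $r=0$, are Lipschitz. Almost everywhere along solutions near $(p,q)$,
$$\dot\chi_1\le-cr+C(|\eta|+m),\qquad \dot\chi_2\le-cr+C(|\xi|+m).$$
Take $M_1$ large, then $M_2$ much larger, and put
$$\Lambda=E+\sum_im_i(M_2+M_1\chi_i).$$
On a small neighbourhood $\Lambda$ is comparable to $r^2+m$, and $\dot\Lambda\le-cr^3-m^2$. QED

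Applying Lemma 4 to the core and the pure strategies, we see that (a) implies (b).

## 3. Convergence from Every Initial Condition

The core attracts every point of its own hulls. We now enlarge the hulls step by step until they fill the strategy spaces.

**Lemma 5:** Let $\nu$ be admissible, and suppose every solution in the product of its hulls $\Sigma_1\times\Sigma_2$ converges to $(p,q)$. Let $\Sigma_i'\supset\Sigma_i$ be polytopes of mixed strategies such that $(p,q)$ is the only singularity of (1) in $\Sigma_1'\times\Sigma_2'$. Then there is an admissible pair with hulls $\Sigma'_1,\Sigma'_2$ for which every solution in $\Sigma_1'\times\Sigma_2'$ converges to $(p,q)$. It can be taken arbitrarily close to $\nu$.

**Proof:** We first show that under $\nu$ itself every solution in $\Sigma_1'\times\Sigma_2'$ converges. Otherwise some ω-limit set $\Omega$ misses the basin of $(p,q)$.

The distance $D$ from $x$ to $\Sigma_1$ satisfies $\dot D\le-H_1D$, so it is constant on $\Omega$. Hence either $x\in\Sigma_1$ throughout $\Omega$, or $H_1=0$ throughout $\Omega$. The same holds for player 2. Since $\Omega$ misses $\Sigma_1\times\Sigma_2$, we may suppose that $H_1=0$ on $\Omega$.

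At a point of $\Omega$ maximizing $x\cdot By$, identity (2) for player 2 gives $H_2=0$. This point is a singularity, hence equal to $(p,q)$, a contradiction.

Now apply Lemma 4 to the vertices of the $\Sigma_i'$. For small $\varepsilon>0$, Lemma 2 shows that every solution of the new system in $\Sigma_1'\times\Sigma_2'$ enters $U$. QED

Call a pair $(K,L)$ of compact convex neighbourhoods of 0 *simple* if the game with payoffs $a,b$ on $K\times L$ has no equilibrium except 0. The pair given by the core is simple, by Lemma 3. Put
$$k_1(\eta)=\max_Ka(\cdot,\eta),\qquad k_2(\xi)=\max_Lb(\xi,\cdot).$$
For a simple pair there is $\varepsilon\in(0,\frac12)$ such that, on $K\times L$,
$$a(\xi,\eta)\ge(1-\varepsilon)k_1(\eta)\ \text{ and }\ b(\xi,\eta)\ge(1-\varepsilon)k_2(\xi)\quad\Longrightarrow\quad\xi=\eta=0.\tag{10}$$
Indeed, a nonzero solution of these inequalities has $\xi\notin\operatorname{int}\frac12K$ and $\eta\notin\operatorname{int}\frac12L$. A limit of such solutions as $\varepsilon\to0$ would be a nonzero equilibrium. The same argument gives one $\varepsilon$ for any compact family of simple pairs.

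We now define the extension, with $K,L$ those of the core. Let $k_0>0$ be a lower bound for $k_1$ outside $\operatorname{int}L$ and for $k_2$ outside $\operatorname{int}K$. Put $\gamma=\varepsilon k_0/2$, and let $R$ and $M$ be large.

Add one row $\langle v\rangle$ for each atom $v$ of the core, and one column $\langle w\rangle$ for each atom $w$. For a mixed strategy $x$ of the larger game, define:

- $\bar x$, the vector obtained from $x$ by replacing each $\langle v\rangle$ with $p+Rv$;
- $\mu_1$, the probability of the new rows;
- $m_1$, the probability of the old rows outside $S$.

Define $\bar y,\mu_2,m_2$ likewise. The payoffs are
$$\bar x\cdot A\bar y-\gamma\mu_1+M(\mu_1m_2-m_1\mu_2),\qquad \bar x\cdot B\bar y-\gamma\mu_2-M(\mu_1m_2-m_1\mu_2).$$
This is a bimatrix game containing the given one. Each new strategy loses $\gamma$ against the equilibrium, so it is an extension. We write $\xi=\xi(\bar x)$ and $\eta=\eta(\bar y)$, and we measure each player's payoff relative to what $p$, respectively $q$, would earn.

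For $0\le\tau\le1$, let $\Sigma_1(\tau)$ be the convex hull of $p+K$ and the points $(1-\tau)p+\tau\langle v\rangle$. Define $\Sigma_2(\tau)$ likewise, and put $\lambda(\tau)=\max(1,\tau R)$. On $\Sigma_1(\tau)$ we have $m_1=0$ and $\xi\in\lambda(\tau)K$.

Suppose $\tau<\tau'$ and $\lambda(\tau')\le(1+\varepsilon/2)\lambda(\tau)$. Consider a system with hulls $\Sigma_i(\tau)$ and a singularity of it in $\Sigma_1(\tau')\times\Sigma_2(\tau')$. There
$$a(\xi,\eta)-\gamma\mu_1\ge\max\{k_1(\eta),\ \lambda(\tau)k_1(\eta)-\gamma\},$$
and similarly for player 2.

If $(\xi,\eta)\ne0$, these inequalities give $\xi\notin\operatorname{int}K$ and $\eta\notin\operatorname{int}L$. Then $\gamma\le\varepsilon k_i/2$ for $i=1,2$, and the point $(\xi,\eta)/\lambda(\tau')$ contradicts (10). So $\xi=\eta=0$, whence $\mu_1=\mu_2=0$, and the singularity is $(p,q)$. Finitely many applications of Lemma 5 therefore take us from the core to the hulls $\Sigma_i(1)$.

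One more application will reach the whole strategy spaces. Let $(x,y)$ be any singularity of the system with hulls $\Sigma_i(1)$. The best new row earns
$$Rk_1(\eta)+Mm_2-\gamma.$$
By (9), $\bar y=q+\eta+O(m_2)$. Hence a row in $S$ earns at most $Ck_1(\eta)$, and an old row outside $S$ earns at most $C(k_1(\eta)+m_2)-M\mu_2$. Here $C$ does not depend on $R$ or $M$, and we take $R,M\ge2C$.

Say that player 1 is *triggered* if $Rk_1(\eta)+Mm_2>2\gamma$, and similarly for player 2. For a triggered player the best new strategy strictly beats every old one. At a singularity he therefore uses only his best new strategies.

Suppose player 1 is triggered. Then $\mu_1=1$, $m_1=0$, and $\xi$ maximizes $a(\cdot,\eta)$ on $RK$. There are two cases.

- If $\eta\ne0$, then $k_2(\xi)\ge Rk_0$, so for large $R$ player 2 is triggered too. Then $(\xi,\eta)/R$ is a nonzero equilibrium on $K\times L$, which is impossible.
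- If $\eta=0$, then $Mm_2>2\gamma$. Since $m_2>0$, player 2 is not triggered, so $Rk_2(\xi)\le2\gamma$. Every column then earns at most $\gamma$, and the old columns outside $T$ earn at most $\gamma-M$. Thus $y$ earns at most $\gamma-Mm_2<0$, and $q$ is a better reply. This is also impossible.

By symmetry, neither player is triggered. For large $R$ and $M$ it follows that $(\xi,\eta)\in\frac12(K\times L)$ and that $(\bar x,\bar y)$ is close to $(p,q)$. Hence $\theta_i\ge cm_i$, where the $\theta_i$ of Lemma 4 are evaluated at $(\bar x,\bar y)$.

Player 1 earns $a(\xi,\eta)-\theta_1-\gamma\mu_1+M(\mu_1m_2-m_1\mu_2)$, and this is at least $k_1(\eta)$. Adding the corresponding inequality for player 2, we get
$$\tfrac12k_1(\eta)+\tfrac12k_2(\xi)+\theta_1+\theta_2+\gamma(\mu_1+\mu_2)\le0.$$
So $(x,y)=(p,q)$, and Lemma 5 applies. The resulting pair has the full simplices as hulls, so it charges every pure strategy. This is (c), and we have proved

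**Theorem A:** For a regular equilibrium of a bimatrix game, properties (a), (b) and (c) are equivalent. The extension in (c) needs at most $\max(1,2d)$ new strategies per player, where $d+1$ is the size of the supports.

In almost every game all equilibria are regular (Harsanyi 1973), and their indices add up to +1 (Shapley 1974). Partnership type has index −1 when $d=1$, and it occurs only on a null set of games when $d\ge2$. This gives

**Corollary:** In almost every bimatrix game the equilibria with property (c) are exactly those of index +1, and there is at least one.

## 4. Some Examples

The equilibrium of matching pennies satisfies (a), and so does every strict equilibrium. The mixed equilibrium of the battle of the sexes has index −1. If $A$ and $B$ are both the 3×3 identity matrix, the uniform equilibrium has index +1 but is of partnership type, so no equivalent game makes it asymptotically stable.

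Consider now Shapley's game,
$$A=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix}.$$

**Theorem B:** Shapley's game, and each game close enough to it, is equivalent to a game in which the equilibrium is asymptotically stable and attracts every solution of the BN equation.

**Proof:** Identify $V=W$ with the plane so that the centred simplex $\Delta$ has vertices in the directions 0°, 120° and 240°. With the proper orientation, $a(\xi,\eta)=\xi\cdot\eta$ and $b(\xi,\eta)=\mathcal R\xi\cdot\eta$, where $\mathcal R$ is the rotation by 120°. The uniform equilibrium has index +1 and is the only equilibrium, so $(\Delta,\Delta)$ is simple.

Let $V_1$ be the line at 15°, and choose $W_1$ so that $a$ and $b$ have opposite signs on $V_1\times W_1$. In Lemma 3 we may take the second $\delta$ as small as we wish. So $K$ is an arbitrarily thin parallelogram around the segment $[-v_1,v_1]$.

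We claim that $(K,\Delta)$ is simple when $K$ is thin enough. Otherwise a limit of nonzero equilibria gives a direction $\xi$ and a best reply $\eta\in\partial\Delta$ to it, with $\xi\cdot\eta\ge0$. Moreover, either $\xi\in V_1$ or $\eta\perp V_1$. The possibilities are:

| direction of $\xi$ | direction of $\eta$ | angle between them |
|---|---|---|
| 15° | 120° | 105° |
| 195° | 0° | 165° |
| 300° | 105° | 165° |
| 180° | 285° | 105° |

All four angles are obtuse, which proves the claim. The same limit argument allows the payoffs to vary. Thus $(K,\Delta)$ and $(\Delta,\Delta)$ remain simple in nearby games, with the triangles centred at the nearby equilibrium.

Next we show that simple pairs in the plane can be joined by changing one side at a time. Let $(K_0,L)$ and $(K_1,L)$ be simple pairs of polygons, and let $g_0,g_1$ be the gauges of $K_0,K_1$. Let $K_\tau$ be the polygon with gauge $(1-\tau)g_0+\tau g_1$.

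Let $N_\tau(\xi)$ be the arc of outer normal directions of $K_\tau$ at its boundary point in the direction $\xi$. It is upper semicontinuous in $\xi$, and it lies in the convex cone spanned by $N_0(\xi)$ and $N_1(\xi)$. The set
$$\Gamma=\{(\xi,\eta):|\xi|=1,\ \eta\text{ maximizes }b(\xi,\cdot)\text{ on }L\}$$
is connected. The pair $(K_\tau,L)$ is simple exactly when the direction of $a(\cdot,\eta)$ avoids $N_\tau(\xi)$ throughout $\Gamma$.

Consider the subset of $\Gamma$ where this direction lies strictly between $N_0(\xi)$ and $N_1(\xi)$. It is open. It is also closed, since the direction never belongs to either arc. It is not all of $\Gamma$, because the two arcs meet where $g_0/g_1$ is maximal. So it is empty, and every $(K_\tau,L)$ is simple. The same holds with the players exchanged.

We therefore have a path of simple pairs of polygons from $(K,L)$, through $(K,\Delta)$, to $(\Delta,\Delta)$. Take $\varepsilon$ so that (10) holds along the whole path. Choose finitely many closely spaced pairs $(K_j,L_j)$ on it, and multiply them by slowly increasing factors, so that
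$$(1-\varepsilon)K_{j+1}\subset K_j\subset K_{j+1},\qquad (1-\varepsilon)L_{j+1}\subset L_j\subset L_{j+1}.$$
Rescale all of them so that the last pair is $(\Delta,\Delta)$. The first pair then belongs to a rescaled core, which is again a core because (3) is homogeneous. By (10), Lemma 5 applies at every step. QED

## 5. A Criterion for Convergence That Survives Perturbation

The games constructed so far are tuned to the payoffs. We end with a sufficient condition for convergence that is open in the payoffs and needs no added strategies.

Let $\nu$ come from an equivalent game. Let $G_i=\int\sigma\sigma^{\top}d\nu_i$, the integral being taken over the atoms in the face. For the game as it stands, $G_1$ and $G_2$ are identity matrices. With $\mathbf 1$ the vector of ones, put
$$\hat p=G_1^{-1}p,\qquad \hat q=G_2^{-1}q,\qquad \tilde A=(I-\mathbf 1p^{\top})A_{ST},\qquad \tilde B=(I-\mathbf 1q^{\top})B_{ST}^{\top}.$$

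**Theorem C:** Let $(p,q)$ be a regular equilibrium at which each player has an unused pure strategy. Suppose that $\hat p$ and $\hat q$ have positive entries. Suppose also that $\tilde AG_2\tilde BG_1$ has $d$ distinct negative eigenvalues $-\omega_k^2$, where $\omega_k>0$, with no relation $\omega_k=\omega_j+\omega_l$. Then the solutions from a nonempty open set of initial conditions converge to $(p,q)$ at the rate $O(1/t)$.

**Proof:** Let $\varrho$ be the distance to $(p,q)$. Let $e\in\mathbb R^S$ and $e'\in\mathbb R^T$ be the excess payoffs of the strategies in the supports. While $\varrho$ is small and $e,e'$ are positive, we have $\dot x=G_1e-H_1x$ with $H_1=\mathbf 1\cdot G_1e$. Differentiating the excesses gives
$$\dot e=\tilde AG_2e'-H_2e-\big[e\cdot G_1e+(x-p)\cdot AG_2e'\big]\mathbf 1.\tag{11}$$

The ratios among a player's unused strategies stay constant. We treat them as parameters in a compact set, and all estimates are uniform in them.

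Put $h_1=(p-x)\cdot Aq/(p\cdot\hat p)$. This is a positive combination of the unused probabilities, so $\dot h_1=-H_1h_1$. Since $p\cdot e=(p-x)\cdot Ay$, we can write
$$e=(h_1+O(\varrho^2))\hat p+u,\qquad p\cdot u=0.$$
Define $h_2$ and $u'$ likewise. By nondegeneracy of $a$ and $b$, the variables $(u,u',h_1,h_2)$ are local coordinates. We have
$$\dot h_1=-h_1^2-h_1\,\mathbf 1\cdot G_1u+O(\varrho^3).$$

Project (11) on $p^\perp$ along $\hat p$. Since $\tilde AG_2\hat q=\tilde Aq=0$, the linear part of $\dot u$ is $\tilde AG_2u'$. Up to $O(\varrho^3)$, the bracket in (11) equals
$$(h_1^2-h_1h_2)\,p\cdot\hat p+u\cdot G_1u+(x-p)\cdot AG_2u'.$$
So the only quadratic term of $\dot u$ of the form $h_i$ times a linear function of $u$ is $-h_2u$. The corresponding term of $\dot u'$ is $-h_1u'$.

Choose bases in which the linear part is $\dot u_k=\omega_ku_k'$, $\dot u'_k=-\omega_ku_k$, and put $\zeta_k=u_k'+iu_k$. By the hypothesis on the frequencies, the only resonant quadratic monomials in $\dot\zeta_k$ are $h_1\zeta_k$ and $h_2\zeta_k$. Terms $h_iu'$ in $\dot u$ and $h_iu$ in $\dot u'$ contribute imaginary amounts to their coefficients. Hence both coefficients have real part $-\frac12$.

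The usual quadratic change of variables removes all nonresonant quadratic terms, including $h_1u$ in $\dot h_1$ and $h_2u'$ in $\dot h_2$. In the new variables,
$$\dot h_i=-h_i^2+O(\varrho^3),\qquad \frac{d|\zeta|}{dt}\le-\frac{h_1+h_2}{2}|\zeta|+C\varrho^3.$$

Take $\varepsilon$ small and then $t_0$ large. Start at time $t_0$ in the nonempty open set where $|1/h_i-t_0|<\varepsilon t_0$ and $t_0|\zeta|<\varepsilon$. As long as $\frac12<th_i<2$ and $t|\zeta|<3\varepsilon$, we have $\varrho\le C/t$, and $e,e'$ are positive. During that time
$$|1/h_i-t|\le\varepsilon t_0+C\log(t/t_0),\qquad \int|h_i-1/t|\,dt\le C(\varepsilon+1/t_0).$$
Hence $th_i$ stays close to 1, and Gronwall's inequality gives
$$t|\zeta|\le(\varepsilon+C/t_0)\,e^{C(\varepsilon+1/t_0)}<2\varepsilon.$$
The bounds therefore hold for all $t\ge t_0$. QED

**Corollary:** For every $n\ge2$ there is a nonempty open set of $(n+1)\times(n+1)$ games in which the BN equation, with no strategy added, converges from a nonempty open set of initial conditions to an equilibrium where each player uses $n$ strategies.

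**Proof:** Take an $n\times n$ matrix $A$ with zero row and column sums and with $n-1$ distinct singular values in $(1,2)$. Put $B=-A$, and give each player one more strategy, strictly dominated. At the uniform equilibrium on the first $n$ strategies we have $\tilde A\tilde B=-AA^{\top}$. The hypotheses of Theorem C hold, and they are open. QED

Theorem C also applies to the games built in Section 3. For the core, $\hat p$ and $\hat q$ are positive multiples of $\mathbf 1$, and the frequencies are twice those of Lemma 3. All later weights can be taken arbitrarily small. Suppose then that we perturb the payoffs of the extension slightly and keep the same lists of strategies. The nearby equilibrium still attracts an open set, and by Lemma 2 every solution eventually stays close to it. We do not claim that convergence of every solution survives the perturbation.
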